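# Optimal Error Rates for Sparse Hypergraph Community Detection with Few Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a random hypergraph contains communities is a basic problem of network statistics. For the sparse hypergraph stochastic block model with two blocks, Zhang et al. 2022 and Yuan et al. 2022 proved asymptotic orthogonality to the Erdős–Rényi model above the Kesten–Stigum threshold. In this paper, we determine how fast the two models separate as the hypergraph is read. If a test may inspect $m$ of the $n$ vertices, chosen adaptively, its smallest possible error is $\exp(-n(m/n)^s)$, up to logarithmic factors in the exponent, for an explicit $s>2$. This holds for every polynomially sublinear $m$ under a fourth-power version of the Kesten–Stigum condition. When that condition fails, no such budget makes the error vanish. Hyperedges of several sizes are allowed. The rate is attained in polynomial time, and the converse covers all adaptive tests.

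## 1 Introduction

Before dividing a network into communities, one would like evidence that it has any. When interactions involve more than two individuals, the data form a hypergraph, and the standard setting for this question is the *hypergraph stochastic block model* (HSBM).

Most of the theory assumes that the whole hypergraph is available and asks whether the probability of a wrong decision tends to zero. Large networks, however, are often explored one vertex at a time. We therefore ask how reliable a decision can be after a given amount of exploration.

### 1.1 The stochastic block model for hypergraphs

Fix a finite set $\mathcal D$ of integers $d\ge2$, with maximum $\bar d$, and constants $a_d>b_d>0$. A *slot* is a subset of $[n]$ whose size lies in $\mathcal D$. Put

$$p_d=\frac{a_d}{\binom n{d-1}},\qquad q_d=\frac{b_d}{\binom n{d-1}},\qquad \bar p_d=\frac{p_d+(2^{d-1}-1)q_d}{2^{d-1}}.$$

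We compare two laws for a random hypergraph $H$.

- Under the HSBM $\mathbb P_n$, the vertices receive independent uniform hidden spins $\sigma_v\in\{\pm1\}$. Each slot of size $d$ is then independently a hyperedge, with probability $p_d$ if its spins agree and $q_d$ otherwise.
- Under the Erdős–Rényi model $\tilde{\mathbb P}_n$, each slot of size $d$ is independently a hyperedge with probability $\bar p_d$.

Define

$$\alpha_d=(d-1)\frac{a_d+(2^{d-1}-1)b_d}{2^{d-1}},\qquad \beta_d=(d-1)\frac{a_d-b_d}{2^{d-1}},\qquad \lambda_d=\frac{\beta_d}{\alpha_d}\in(0,1).$$

In the *uniform* case $\mathcal D=\{d\}$ we drop the subscripts.

For the uniform model, Angelini et al. [2] predicted a transition at the Kesten–Stigum threshold $\beta^2=\alpha$. Zhang, Suter, Truong and Gilani [24, Theorem 1.1] and Yuan et al. [23] proved that $\mathbb P_n$ and $\tilde{\mathbb P}_n$ are asymptotically orthogonal when $\beta^2>\alpha$. They extended the cycle counting method of Mossel, Neeman and Sly [16]. Weak recovery of the spins in the same range was established in [19, 21], and the non-uniform model is treated in [7]. The threshold is now known to be tight for $d\le4$, and not tight for some parameters when $d$ is larger [11, 12, 13, 23]. Mossel, Sly and Sohn [17] related testing to weak recovery and obtained exponentially small errors along a subsequence. All these results use the whole hypergraph.

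Tests with few queries have mainly been studied for graphs. Goldreich and Ron [10] identified the birthday barrier of $\sqrt n$ queries, and Czumaj, Peng and Sohler [6] tested cluster structure through collisions of random walks. The closest work to ours is that of Chiplunkar et al. [5]. They use a Gram matrix of collision probabilities, and show that a parity problem with noise $\varepsilon$ needs $n^{1/2+\Theta(\varepsilon)}$ queries for constant error. See also Wan and Xu [22] on noise and the birthday scale.

### 1.2 Main results

A *query* names a vertex and returns all hyperedges containing it. A test with budget $m$ makes at most $m$ queries, adaptively and possibly at random, and then chooses one of the two models. It may know the parameters. Writing $E$ for the event that it chooses the HSBM, let

$$\mathrm{Err}_n(m)=\inf_{\text{tests with budget }m}\ \big(1-\mathbb P_n(E)+\tilde{\mathbb P}_n(E)\big).$$

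The theorem of [23, 24] says that $\mathrm{Err}_n(n)\to0$ in the uniform case when $\beta^2>\alpha$.

Let $\rho$ be the unique real solution of

$$\sum_{d\in\mathcal D}\alpha_d\lambda_d^{\rho}=1.$$

In the uniform case, $\rho>2$ means $\beta^2>\alpha$, and $\rho>4$ means $\beta^4>\alpha^3$. For $\rho>4$, put

$$s=\frac{2\rho-4}{\rho-4},\qquad N=n\Big(\frac mn\Big)^{s}.\tag{1}$$

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ or $m$.

**Theorem 1.1.** *Suppose $\rho>4$.*

*(1) For every $1\le m\le n$, we have $\mathrm{Err}_n(m)\le Ce^{-cN}$. A polynomial-time test attains this bound.*

*(2) For every $\varepsilon\in(0,1)$ there is $C$ such that, for every $1\le m\le n^{1-\varepsilon}$,*
$$\mathrm{Err}_n(m)\ge\tfrac12\exp(-N\log^Cn).$$

The second theorem covers the rest of the Kesten–Stigum region.

**Theorem 1.2.** *(1) If $\rho>2$, then $e^{-Cn}\le\mathrm{Err}_n(n)\le Ce^{-cn}$.*

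*(2) If $\rho\le4$ and $\varepsilon\in(0,1)$ is fixed, then $\mathrm{Err}_n(m)\ge1/3$ for every $m\le n^{1-\varepsilon}$.*

In the uniform case, $s=\log(\beta^4/\alpha^2)/\log(\beta^4/\alpha^3)$. For example, $d=3$, $a=80$, $b=16$ gives $s=4$. With $n^{0.9}$ queries, the best possible error is then $\exp(-n^{0.6+o(1)})$.

Theorem 1.2(1) contains the orthogonality theorem of [23, 24]. It is close to the result of [17], and we include a short proof for completeness. Our main contribution is the two-sided rate in Theorem 1.1. We know of no earlier result, even for graphs, that determines the error as a function of the budget. The budget $n^{1-1/s+o(1)}$ at which the error starts to vanish is a by-product, for which we claim no priority in the graph case.

Section 2 describes the test, states two intermediate theorems and deduces the main results. Sections 3 and 4 prove the intermediate theorems. Section 5 discusses what remains open, and Section 6 concludes.

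## 2 The distribution of collisions

The test grows trees from about $N$ roots and counts the hyperedges in which two trees collide. It then looks for a signing of the roots that explains these counts.

Assume $\rho>4$. Write $\sigma(S)=\sum_{v\in S}\sigma_v$ and

$$\lambda=\max_d\lambda_d,\qquad\lambda_*=\min_d\lambda_d,\qquad\alpha=\lambda^{-\rho},\qquad\beta=\alpha\lambda.$$

This agrees with the notation of the uniform case, and $\beta^4>\alpha^3$. Fix a small constant $\varepsilon_0$ and a large constant $C_1$. Let $\ell$ be the least integer with $(\beta^4/\alpha^3)^\ell\ge C_1n/(\varepsilon_0m)$, and let $r=\lceil\varepsilon_0m\alpha^{-\ell}\rceil$. Then $\alpha^\ell\asymp(n/m)^{s-1}$. So, once $N$ exceeds a constant,

$$r\asymp N,\qquad r\alpha^\ell\le2\varepsilon_0m,\qquad r(\beta^4/\alpha^2)^\ell\ge C_1n.\tag2$$

**The exploration.** Start with the frontier $\Phi_0=[r]$ and the pool $R_0=[n]\setminus[r]$. Each $v\in\Phi_0$ has *strength* $f(v)=1$ and *root* $o(v)=v$. Round $k=0,\dots,\ell-1$ runs as follows.

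- Query $S_k=\{v\in\Phi_k:f(v)>\lambda^{k+1}\}$. A *round-$k$ slot* has one vertex in $S_k$ and all its other vertices in $R_k$.
- Suppose $u\in R_k$ lies in exactly one hyperedge among the round-$k$ slots. If that hyperedge has size $d$ and contains $v\in S_k$, make $u$ a *child* of $v$, with $f(u)=\lambda_df(v)$ and $o(u)=o(v)$.
- Obtain $\Phi_{k+1}$ from $\Phi_k$ by replacing $S_k$ with its children. Obtain $R_{k+1}$ by removing these children from $R_k$.

By induction, strengths in $\Phi_k$ lie in $[\lambda_*\lambda^k,\lambda^k]$. The exploration *fails* and stops if $|\Phi_k|>2\lambda_*^{-\rho}r\alpha^k$ for some $k\le\ell$. Otherwise it ends by querying $\Phi_\ell$. By (2), it uses at most $m$ queries when $\varepsilon_0$ is small.

Fix any one $d\in\mathcal D$. For distinct $u,v\in\Phi_\ell$, let $X_{uv}$ count the hyperedges formed by $u$, $v$ and $d-2$ vertices of $R_\ell$. Put $\phi_u=(f(u)/\lambda^\ell)^{\rho-1}\le1$, and define the $r\times r$ matrix

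$$Y_{ij}=\sum_{\substack{u\ne v\in\Phi_\ell\\o(u)=i,\ o(v)=j}}\phi_u\phi_v\Big(X_{uv}-\bar p_d\binom{|R_\ell|}{d-2}\Big).$$

Finally, let

$$\|Y\|_\square=\max_{\tau,\tau'\in\{\pm1\}^r}\tau^\top Y\tau',\qquad y=\frac{\beta_d\,r^2\beta^{2\ell}}{10n}.$$

**Theorem 2.1.** *For suitable $\varepsilon_0$ and $C_1$, the following hold whenever $N\ge C$.*

*(1) With $\mathbb P_n$-probability at least $1-Ce^{-cr}$, the exploration does not fail and $\|Y\|_\square\ge y$.*

*(2) With $\tilde{\mathbb P}_n$-probability at most $Ce^{-cr}$, the exploration does not fail and $\|Y\|_\square\ge y/2$.*

No other way of exploring does much better.

**Theorem 2.2.** *Let $\rho>4$ be any number with $\sum_d\alpha_d\lambda_d^\rho\le1$, define $N$ by (1), and fix $\varepsilon\in(0,1)$. There is $C$ such that, uniformly over $1\le m\le n^{1-\varepsilon}$ and all tests with budget $m$,*

$$\mathbb P_n(E)^2\le\exp(N\log^Cn)\,\tilde{\mathbb P}_n(E)+o(1).$$

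We use two elementary tools. The first is Freedman's inequality [8], applied to the Doob martingale.

**Lemma 2.3.** *Let $F$ be a function of independent Bernoulli variables whose means sum to at most $V$. Suppose that changing one variable changes $F$ by at most $K$. Then*
$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\Big(-\frac{t^2}{2K^2V+Kt}\Big).$$

**Lemma 2.4.** *Let $R\subseteq[n]$ with $|R|\ge n/2$, and put $x=\sigma(R)/|R|$ and $\varrho=(|R|/n)^{d-2}$. For distinct $u,v\notin R$, the expected number, given $\sigma$, of hyperedges formed by $u$, $v$ and $d-2$ vertices of $R$ is*

$$\bar p_d\binom{|R|}{d-2}+\frac{c_0+c_1(\sigma_u+\sigma_v)+c_2\sigma_u\sigma_v}{n}.$$

*The first term is $(\varrho\alpha_d+O(1/n))/n$. The coefficients do not depend on $u,v$, and*

$$c_0=O(x^2+1/n),\qquad c_1=O(|x|+1/n),\qquad c_2=\varrho\beta_d+O(x^2+1/n).$$

*Proof.* The expectation equals $q_d\binom{|R|}{d-2}+\sum_\pm g_\pm(1\pm\sigma_u)(1\pm\sigma_v)/4$, where

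$$g_\pm=(p_d-q_d)\binom{|R|(1\pm x)/2}{d-2}=\frac{2\varrho\beta_d}{n}\big((1\pm x)^{d-2}+O(1/n)\big).$$

Expand, and use $(\bar p_d-q_d)\binom{|R|}{d-2}=(\varrho\beta_d+O(1/n))/n$. $\square$

*Proof of Theorem 1.1.* (1) The claim is trivial for bounded $N$. Otherwise, run the exploration. By Grothendieck's inequality, semidefinite programming gives, in polynomial time, a number between $\|Y\|_\square$ and $2\|Y\|_\square$ (see [1], and [14] for its use in community detection). Choose the HSBM if the exploration does not fail and this number is at least $y$. Theorem 2.1 and $r\asymp N$ give the bound.

(2) Put $P=\mathbb P_n(E)$ and $B=N\log^Cn$. By Theorem 2.2,

$$1-P+\tilde{\mathbb P}_n(E)\ge e^{-B}\big(1-P+P^2-o(1)\big)\ge\tfrac12e^{-B}.\qquad\square\tag3$$

*Proof of Theorem 1.2.* For (2), apply Theorem 2.2 with an exponent so close to $4$ that $s\varepsilon\ge2$. Then $N\le1/n$, and (3) gives the claim.

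The lower bound in (1) holds because both models give the empty hypergraph probability at least $e^{-Cn}$. For the upper bound, we guess a few spins, propagate them with the Kesten–Stigum estimator [15], and check the result on held-out hyperedges.

Choose $\delta>0$ with $\vartheta=(1-\delta)\sum_d\alpha_d\lambda_d^2>1$. Independently place each hyperedge in $H_2$ with probability $\delta$, and otherwise in $H_1$. Call the first $\lfloor\varepsilon_1n\rfloor$ vertices *seeds*, where $\varepsilon_1$ is chosen last.

By Lemma 4.1 below, a neighbourhood of fixed radius around a random vertex $o$ of $H_1$ converges in law to the following hypertree. Each node has $\mathrm{Pois}((1-\delta)\alpha_d/(d-1))$ hyperedges of size $d$ below it. The children in such a hyperedge all copy the parent's spin with probability $\lambda_d$, and otherwise have independent uniform spins. Each node is independently a seed with probability $\varepsilon_1$.

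Let $f(u)$ be the product of the $\lambda_d$ along the path from $o$ to $u$, and put

$$X_k=\frac1{\varepsilon_1\vartheta^k}\sum_{\text{seeds }u\text{ in generation }k}f(u)\sigma_u.$$

Then $\mathbb E[X_k\mid\sigma_o]=\sigma_o$. By the variance formula for compound Poisson sums, $v_k=\mathrm{Var}(X_k\mid\sigma_o)$ satisfies $v_k\le(v_{k-1}+\bar d)/\vartheta$. Hence some $k=k(\varepsilon_1)$ has $\mathbb EX_k^2\le B:=2+\bar d/(\vartheta-1)$.

Let $\psi$ be $X_k/(2B)$ clipped to $[-1,1]$. Then $\mathbb E\psi\sigma_o\ge1/(4B)$. Reset $\psi$ to $0$ unless the ball of radius $k$ is a hypertree whose vertices all have degree at most $K$. For a large constant $K$, we still have $\mathbb E\psi\sigma_o\ge1/(5B)$.

For each guess $\tau$ of the seed spins, this rule defines a value $\psi^\tau_v$ at every vertex of $H_1$. For the correct guess, put $M=\sum_v\psi_v^\tau\sigma_v$, so that $\mathbb EM\ge n/(5B)-o(n)$. Because of the degree restriction, changing one slot or one spin changes $M$ by $O(1)$. Changing one spin also changes the slot probabilities by $O(1)$ in total. Apply Lemma 2.3 given $\sigma$, and the bounded differences inequality to $\mathbb E[M\mid\sigma]$. This gives $M\ge n/(6B)$ outside an event of exponentially small probability.

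Fix $d\in\mathcal D$. Let $Z(\tau)$ be
$$\sum_{e\in H_2,\ |e|=d}\ \sum_{\{u,v\}\subseteq e}\psi_u^\tau\psi_v^\tau$$
minus its $\tilde{\mathbb P}_n$-expectation given $H_1$. Given $H_1$ and any spins, a slot outside $H_1$ with original probability $p$ lies in $H_2$ independently with probability $\delta p(1+O(1/n))$. By Lemma 2.4, the conditional $\mathbb P_n$-mean of $Z$ at the correct guess is

$$\frac{\delta\beta_dM^2}{2n}+O\big(|\sigma([n])|+1+|H_1|/n\big).$$

Except with exponentially small probability, this is at least $2c'n$, where $c'=\delta\beta_d/(200B^2)$. By Lemma 2.3, in either model, $Z(\tau)$ deviates from its conditional mean by $c'n$ or more with probability at most $2e^{-c''n}$. Here $c''$ does not depend on $\varepsilon_1$.

Take $\varepsilon_1<\min(c'',1)$, and choose the HSBM if $\max_\tau Z(\tau)\ge c'n$. A union bound over the at most $2^{\varepsilon_1n}$ guesses finishes the proof. $\square$

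## 3 Building blocks for proving Theorem 2.1

In this section, constants in $O(\cdot)$ do not depend on $\varepsilon_0$ or $C_1$. Let $\mathcal G_k$ be generated by the spins, if any, and the slots of the rounds before $k$. Different rounds use different slots, and the $X_{uv}$ use still other slots. So, given $\mathcal G_k$, the slots used at the next stage are independent and have their original probabilities.

We follow three vectors indexed by the possible strengths $g$. With all sums taken over $u\in\Phi_k$ with $f(u)=g$, put

$$x^0_k(g)=\frac{g^\rho}{r}\sum_u1,\qquad x^1_k(g)=\frac{g^{\rho-1}}r\sum_u\sigma_u,\qquad x^2_k(g)=\frac{g^{\rho-1}}r\sum_u\sigma_u\sigma_{o(u)}.$$

Let $P_k$ be the transition matrix that fixes each $g\le\lambda^{k+1}$ and sends each larger $g$ to $g\lambda_d$ with probability $\alpha_d\lambda_d^\rho$. It is stochastic by the definition of $\rho$.

**Lemma 3.1.** *Work under $\mathbb P_n$, and let $k\le\ell$. Suppose that $|\sigma([n])|\le r\beta^\ell$, and that $\|x_i^j\|_1\le2$ for all $j$ and all $i\le k$. Then the exploration has not failed up to $\Phi_k$, and*

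$$n-|R_k|=O(r\alpha^k),\qquad|\sigma(R_k)|=O(r\beta^\ell).\tag4$$

*If $k<\ell$, then also $\|\mathbb E[x^j_{k+1}\mid\mathcal G_k]-x^j_kP_k\|_1=O(\varepsilon_0\lambda^{\ell-k})$ for $j=0,1,2$.*

*Proof.* The bound on $x^0_i$ gives $|\Phi_i|\le2\lambda_*^{-\rho}r\alpha^i$. The bound on $x^1_i$ shows that any union of strength classes of $\Phi_i$ has spin sum $O(r\beta^i)$. The complement of $R_k$ is the disjoint union of $S_0,\dots,S_{k-1},\Phi_k$, so (4) follows.

Put $\xi=r\beta^\ell/n$, so that $1/n\le\xi\le2\varepsilon_0\lambda^\ell$. Let $v\in S_k$ and $u\in R_k$. By Lemma 2.4, the probabilities of the round-$k$ slots of size $d$ through $u$ and $v$ sum to

$$\frac{(|R_k|/n)^{d-2}}n\big(\alpha_d+\beta_d\sigma_u\sigma_v+O(\xi)\big).\tag5$$

Since $|\sigma(S_k)|=O(n\xi)$, the sum of (5) over $v$ and $d$ is $\zeta+O(\xi)$, where $\zeta=O(r\alpha^k/n)$ does not depend on $u$. Every slot has probability $O(1/n)$. So the probability that $u$ becomes a child of $v$ through a hyperedge of size $d$ is (5) times $e^{-\zeta}(1+O(\xi))$.

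Now sum over $u$ and use (4). The expected number of such children is $\omega_d\alpha_d+O(\xi)$, and their expected spin sum is $\omega_d\beta_d\sigma_v+O(\xi)$. Here $\omega_d=1-O(r\alpha^k/n)$ does not depend on $v$. Since $\beta_d\lambda_d^{\rho-1}=\alpha_d\lambda_d^\rho$, the norm in the statement is $O(r\alpha^k/n+\xi\lambda^{-k})$. By (2) and $\alpha^{-1}\le\lambda$, this is $O(\varepsilon_0\lambda^{\ell-k})$. $\square$

**Lemma 3.2.** *Let $\varepsilon_0$ be small. With $\mathbb P_n$-probability at least $1-Ce^{-cr}$, the hypotheses of Lemma 3.1 hold with $k=\ell$, and*

$$M:=\sum_{u\in\Phi_\ell}\phi_u\sigma_u\sigma_{o(u)}\in\big[\tfrac12r\beta^\ell,\tfrac32r\beta^\ell\big].$$

*Proof.* By (2), $r\beta^{2\ell}\ge n$. Hoeffding's inequality therefore gives $|\sigma([n])|\le r\beta^\ell$ except with probability $2e^{-r/2}$.

Suppose the hypotheses hold up to $k<\ell$. At most $(k+2)^{|\mathcal D|}$ strengths are possible in $\Phi_{k+1}$. Each sum over $u$ in the definition of $x^j_{k+1}$ changes by at most $2\bar d$ when one round-$k$ slot is changed. The probabilities of these slots sum to $O(r\alpha^k)$. By Lemma 2.3, such a sum deviates from its conditional mean by more than $\varepsilon_0r\beta^k(k+2)^{-|\mathcal D|-2}$ with probability at most

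$$2\exp\big(-c\,\varepsilon_0^2\,r\,(\beta^2/\alpha)^k(k+2)^{-2|\mathcal D|-4}\big).$$

Since $\beta^2>\alpha$, these probabilities add up to at most $Ce^{-cr}$ over all $j$, $k$ and strengths.

If no such deviation occurs, Lemma 3.1 gives

$$\|x^j_{k+1}-x_k^jP_k\|_1\le O(\varepsilon_0\lambda^{\ell-k})+\varepsilon_0(k+2)^{-2}.$$

The right sides sum over $k$ to at most $1/2$ when $\varepsilon_0$ is small. A stochastic matrix preserves coordinate sums and does not increase $\ell^1$ norms. Since $\|x_0^j\|_1\le1$, the induction continues up to $\ell$. The coordinate sum of $x^2_\ell$, which equals $M/(r\beta^\ell)$, is then within $1/2$ of its initial value $1$. $\square$

*Proof of Theorem 2.1.* Condition on $\mathcal G_\ell$, and suppose the exploration has not failed. For fixed $\tau,\tau'$, the quantity $\tau^\top Y\tau'$ is an affine function of independent slot indicators, with coefficients bounded by $2$. The means of these indicators sum to $O((r\alpha^\ell)^2/n)$, and $y$ is also $O((r\alpha^\ell)^2/n)$. By Lemma 2.3 and (2), in either model, a deviation of $y/2$ or more from the conditional mean has probability at most

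$$2\exp\Big(-\frac{c\,ny^2}{(r\alpha^\ell)^2}\Big)\le2e^{-c'C_1r},\tag6$$

where $c'$ does not depend on $C_1$.

(1) Assume the event of Lemma 3.2, and take $\tau=\tau'=(\sigma_1,\dots,\sigma_r)$. We have $\xi|\Phi_\ell|=O(\varepsilon_0r\beta^\ell)$ and $|\Phi_\ell|=O(r\beta^{2\ell})$. Lemma 2.4 and (4) give

$$\begin{aligned}n\,\mathbb E[\tau^\top Y\tau\mid\mathcal G_\ell]&=(\beta_d+O(\varepsilon_0))M^2+O\big(\xi|\Phi_\ell|M+\xi^2|\Phi_\ell|^2+|\Phi_\ell|\big)\\&\ge\big(\beta_d/4-O(\varepsilon_0+1/r)\big)r^2\beta^{2\ell}.\end{aligned}$$

For small $\varepsilon_0$ and large $r$, the conditional mean is at least $2y$. Now apply (6).

(2) Under $\tilde{\mathbb P}_n$ the conditional mean is zero. Take $C_1$ with $c'C_1\ge2$, and sum (6) over the $4^r$ pairs $(\tau,\tau')$. $\square$

## 4 Building blocks for proving Theorem 2.2

We first reduce an arbitrary test to a game on a fixed forest. We then bound the likelihood ratio of the game by a sum of nonnegative terms, and finally estimate that sum. Here $\rho$ is as in Theorem 2.2, $\lambda$ and $\lambda_*$ are as before, and

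$$\alpha=\lambda^{-\rho},\qquad T=\lceil m\log n\rceil\le n^{1-\varepsilon/2},\qquad\kappa=\log^4n,\qquad\eta=1/\log n.$$

All $o(1)$ terms are uniform over tests and budgets. We may assume that no vertex is queried twice.

### 4.1 Reduction to a game on a forest

Write $p^*=-\log(1-p)$. A query at $v$ can be answered as follows. For each $d$, draw a Poisson process of tuples in $[n]^{d-1}$. Its intensity is $p_d^*/(d-1)!$ at tuples whose spins all equal $\sigma_v$, and $q_d^*/(d-1)!$ elsewhere. Discard tuples with a repeated entry or a queried entry, including $v$. Report the sets formed by $v$ and a remaining tuple, together with the known hyperedges through $v$. Every unexamined slot through $v$ is then reported independently with the correct probability.

Regard each entry of each drawn tuple as a *node*, carrying a spin and a *name* in $[n]$. A node is *fresh* if its name has not occurred before. Condition on the block sizes $n_\pm$. Given the past and the spins of the nodes, the remaining spins are uniformly arranged on the unused names. Hence the process can be generated by three kinds of step.

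- **Root.** Create a parentless node, with spin $x$ with probability $n_x/n$.
- **Expand.** To query $v$, take the fresh node named $v$. For each $d$ and each pattern $(x_1,\dots,x_{d-1})$, create a Poisson number of tuples of children with these spins. The mean is $\prod_in_{x_i}$ times the intensity above. List the tuples in random order.
- **Identify.** Each new node $z$, in turn, takes the name of each earlier fresh node of the same spin with probability $1/n_{\sigma_z}$. Otherwise it is fresh and gets a uniform unused name.

If the test asks for an unused name, we create and identify roots until one is fresh, and give it that name. Its spin is that of a uniform unused vertex, as required.

The *ideal process* changes these steps as follows. Roots have uniform spins. An expansion creates $\mathrm{Pois}(\bar p_d^*n^{d-1}/(d-1)!)$ tuples for each $d$. A tuple copies the parent's spin with probability $\lambda_d$, and otherwise has independent uniform spins. A node $z$ takes the name of an earlier fresh node $u$ with probability $(1+\sigma_z\sigma_u)/n$.

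The *null process* is the ideal process without spins, with the last probability replaced by $1/n$. By the same Poisson construction, it produces exactly the answers under $\tilde{\mathbb P}_n$.

**Lemma 4.1.** *The ideal process needs more than $T$ nodes with probability $o(1)$. Including the spins of its nodes, it is within total variation distance $o(1)$ of the HSBM process. Neither statement requires a condition on $\rho$.*

*Proof.* Stop when more than $T$ nodes are needed. Until then, each root is fresh with probability at least $1/2$, so the expected number of nodes is $O(m)$. Markov's inequality gives the first claim.

With probability $1-o(1)$, we have $|n_\pm-n/2|\le\sqrt n\log n$. Corresponding probabilities and Poisson means in the two processes then differ by factors $1+O(\log n/\sqrt n)$. Each of the $O(T)$ steps contributes $O(\log^2n/n)$ to the relative entropy. The chain rule and Pinsker's inequality give the second claim. $\square$

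Next we limit the depth of the trees. Mark each tuple as *cut* with probability $\eta$. In the ideal process, a cut tuple gets independent uniform spins, and an uncut one uses the copying probability $\lambda'_d=\lambda_d/(1-\eta)$. The test does not see the marks, and the unmarked process is unchanged.

Given the unmarked process and its spins, the marks are independent, and each tuple is cut with probability at least $\eta2^{-\bar d}$. Put $\ell_0=\lceil\log^3n\rceil$. The probability that one of the first $T$ nodes ends a line of $\ell_0$ uncut tuples is at most $T(1-\eta2^{-\bar d})^{\ell_0}=o(1)$. We *abort* if this happens, or if more than $T$ nodes are needed.

Each root, and each entry of a cut tuple, starts an independent Galton–Watson hypertree of uncut tuples. Sample $T$ such hypertrees in advance, to depth $\ell_0$, and call their union $U$. Let $\mu$ denote expectation over the spins on $U$. The forest has the same law in the ideal and null processes. So does the auxiliary randomness, which consists of the cut tuples, orderings, names and coins of the test. Given both, we obtain the following game.

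**The game.** At times $t=1,\dots,T$, a deterministic player picks a new node $z_t\in U$ on the basis of earlier outcomes. Let $F_{t-1}$ be the set of earlier picks that were fresh. The outcome $J_t$ is either a node of $F_{t-1}$ or the symbol $*$, meaning fresh. Each $u\in F_{t-1}$ has probability $(1+\sigma_{z_t}\sigma_u)/n$ in the *planted game* and $1/n$ in the *null game*. If the simulation ends early, the player makes arbitrary further picks. Let $\mathcal F_t$ be generated by $J_1,\dots,J_t$.

For $u$ equal to or descended from $w$, let $f(w,u)$ be the product of the $\lambda_d$ along the path from $w$ to $u$. Define the *levels*

$$U_i(w)=\{u:\lambda^{i+1}<f(w,u)\le\lambda^i\},\qquad i\ge0.$$

Each generation multiplies $f$ by at most $\lambda$. So, for fixed $i$, the sets $U_i(w)$ are disjoint, and $U_i(w)$ lies at most $i$ generations below $w$. Only $O(\ell_0)$ levels are nonempty.

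**Lemma 4.2.** *With probability $1-o(1)$, the forest is regular, meaning that $|U|\le e^{\kappa/2}$ and $|U_i(w)|\le\kappa\alpha^i$ for all $w$ and $i$.*

*Proof.* We have $\mathbb E|U|=e^{O(\log^3n)}$, which gives the first bound.

In an untruncated tree with root $w$, let $W_z$ be the sum of $f(w,u)^\rho$ over those $u$ that are the first on their line of descent to satisfy $f(w,u)\le z$. Then $|U_i(w)|\le\alpha^{i+1}W_{\lambda^i}$. We claim that, for a large constant $K$,
$$\log\mathbb Ee^{xW_z}\le x+Kx^2\qquad(0\le x\le1/K).$$

For $z\ge1$ we have $W_z=1$. For $z<1$, each child in a hyperedge of size $d$ contributes an independent copy of $\lambda_d^\rho W_{z/\lambda_d}$. The mean number of uncut tuples is at most $\alpha_d/(d-1)$. By induction on the maximal number of generations involved,

$$\log\mathbb Ee^{xW_z}\le\sum_d\frac{\alpha_d}{d-1}\Big(e^{(d-1)(x\lambda_d^\rho+Kx^2\lambda_d^{2\rho})}-1\Big)\le x+(K\lambda^\rho+C)x^2.$$

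Here $C$ does not depend on $K$, so the claim holds for large $K$. Thus each pair $(w,i)$ violates the second bound with probability at most $Ce^{-c\kappa}$. The expected number of violations is $o(1)$. $\square$

From now on, fix a regular forest and a deterministic player.

### 4.2 A bound on the likelihood ratio

For $u\in F_{t-1}$, put

$$y_{t,u}=\mathbf 1\{J_t=u\}-\frac{\mathbf 1\{J_t=*\}}{n-|F_{t-1}|},\qquad w_{t,u}=\mathbf 1\{J_t=u\}+\frac1n.$$

In the null game, $y_{t,u}$ has conditional mean zero. The likelihood ratio of the planted game to the null game is

$$L=\mu\Big[\prod_{t\le T}\Big(1+\sum_{u\in F_{t-1}}y_{t,u}\sigma_{z_t}\sigma_u\Big)\Big].$$

For $A\subseteq U$, put $Z^0_t(A)=\mu(\prod_{u\in A}\sigma_u)$ and $\Psi^0_t(A)=Z_t^0(A)^2$. For $k\ge1$, define

$$Z^k_t(A)=\sum_{i\le t}\sum_{u\in F_{i-1}}y_{i,u}Z^{k-1}_{i-1}(A\triangle\{z_i,u\}),\qquad \Psi^k_t(A)=\sum_{i\le t}\sum_{u\in F_{i-1}}w_{i,u}\Psi^{k-1}_{i-1}(A\triangle\{z_i,u\}).$$

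Then $L=\sum_kZ^k_T(\emptyset)$. Because the player adapts, the terms of this expansion need not be orthogonal. We show that this costs only a polylogarithmic factor per degree.

The statement is a weighted, self-normalised analogue of the Fourier bound for decision trees of Sherstov, Storozhenko and Wu [20]. Martingale inductions on the degree appear in [9]. The next lemma combines Burkholder's good-$\lambda$ method [4] with the supermartingale of Bercu and Touati [3].

**Lemma 4.3.** *Let $(M_t)_{t\le T}$ be a martingale on a finite probability space, with $M_0=0$ and increments $\Delta_t$. Put $V_t=\sum_{i\le t}(\Delta_i^2+\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}])$. For every stopping time $1\le\tau\le T+1$,*

$$\Big\|\max_{t<\tau}|M_t|\Big\|_\kappa\le12\sqrt\kappa\,\big\|V_{\tau-1}^{1/2}\big\|_\kappa.$$

*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp(hM_t-h^2V_t/2)$ is a supermartingale for every real $h$.

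Let $X=\max_{t<\tau}|M_t|$ and $b=1/(4\sqrt\kappa)$. For $x>0$, let $\tau'$ be the first time at which $|M_t|>x$. Then $\{X>x\}=\{\tau'<\tau\}\in\mathcal F_{\tau'}$.

Suppose $X>2x$ and $V_{\tau-1}\le b^2x^2$. Then $|M_{\tau'}|\le3x/2$. So after time $\tau'$, the martingale moves by at least $x/2$ while $V$ grows by at most $b^2x^2$. The maximal inequality for the supermartingales restarted at $\tau'$, with $h=\pm1/(2b^2x)$, gives

$$\mathbb P(X>2x)\le\mathbb P(V_{\tau-1}>b^2x^2)+2e^{-2\kappa}\,\mathbb P(X>x).$$

Integrate against $\kappa x^{\kappa-1}dx$ and use $2e^{-2\kappa}\le2^{-\kappa-1}$. This gives $2^{-\kappa-1}\mathbb EX^\kappa\le b^{-\kappa}\mathbb EV_{\tau-1}^{\kappa/2}$, and the lemma follows. $\square$

If $\Psi_t^k(A)=0$, then $Z_t^k(A)=0$. With the convention $0/0=0$, put $Q_k(A)=\max_t|Z^k_t(A)|/\sqrt{\Psi^k_t(A)}$.

**Lemma 4.4.** *In the null game, $\|Q_k(A)\|_\kappa\le(C\sqrt\kappa)^k$ for all $k$ and $A$, with an absolute constant $C$.*

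*Proof.* The case $k=0$ is clear. For $k\ge1$, let $Q'$ be the maximum of $Q_{k-1}(A\triangle\{z,u\})$ over distinct $z,u\in U$. There are at most $e^\kappa$ such pairs, so by induction $\|Q'\|_\kappa\le e(C\sqrt\kappa)^{k-1}$.

The martingale $M_t=Z^k_t(A)$ has increments $\Delta_t=\sum_uy_{t,u}G_u$, where $G_u=Z^{k-1}_{t-1}(A\triangle\{z_t,u\})$ is $\mathcal F_{t-1}$-measurable. We have $\Delta_t^2\le\sum_uw_{t,u}G_u^2$. This is immediate if $J_t\ne*$, and otherwise follows from Cauchy–Schwarz and $T\le n/4$. Consequently $\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le\frac2n\sum_uG_u^2$, and

$$V_t\le3Q'^2\,\Psi^k_t(A).$$

For an integer $j$, let $\tau_j$ be the first time at which the nondecreasing process $\Psi^k_t(A)$ exceeds $4^j$, or $T+1$ if there is none. Lemma 4.3 gives

$$\Big\|2^{1-j}\max_{t<\tau_j}|M_t|\Big\|_\kappa\le24\sqrt{3\kappa}\,\|Q'\|_\kappa.$$

Whenever $4^{j-1}<\Psi^k_t(A)\le4^j$, the variable on the left bounds $|M_t|/\sqrt{\Psi^k_t(A)}$. The nonzero values of $\Psi^k_t(A)$ lie in $[n^{-T}\lambda_*^{2|U|},3^T]$, so at most $e^\kappa$ values of $j$ are needed. Summing $\kappa$-th powers over them gives $\|Q_k(A)\|_\kappa\le24e\sqrt{3\kappa}\,\|Q'\|_\kappa$, which closes the induction. $\square$

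By Cauchy–Schwarz,

$$L^2\le Q\,\Sigma,\qquad\text{where}\quad Q=\sum_{k\ge0}\kappa^{-2k}Q_k(\emptyset)^2,\quad\Sigma=\sum_{k\ge0}\kappa^{2k}\Psi_T^k(\emptyset).\tag7$$

By Lemma 4.4, the mean of $Q$ in the null game is at most $\sum_k(C^2/\kappa)^k=1+o(1)$.

### 4.3 Hubs, chains and circuits

It remains to bound $\Sigma$ in the planted game. The only property of that game we need is

$$\mathbb P(J_t=u\mid\mathcal F_{t-1})\le2/n\qquad(u\in F_{t-1}).\tag8$$

The idea is that only about $N$ nodes can influence the picks strongly, and each of them contributes a polylogarithmic amount to $\log\Sigma$.

Let $S=\{z_1,\dots,z_T\}$ and $\theta=\lambda^2/(1-\eta)^2$. Put $D(w,u)=\theta^i$ if $u\in U_i(w)$, and $D(w,u)=0$ if there is no such $i$. Set

$$\gamma=\frac\rho{\rho-2}\in(1,2),\qquad j_0=\lceil4/\varepsilon\rceil,\qquad\delta=\kappa^{-12j_0}.$$

Define $h_*$ and $N'$ by $\kappa^2Th_*^{2-\gamma}=\delta n$ and $N'=\kappa^2Th_*^{-\gamma}$. Since $2/(2-\gamma)=s$,

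$$N'=\frac{\delta n}{h_*^2}=\delta n\Big(\frac{\kappa^2T}{\delta n}\Big)^s\le N\log^Cn.\tag9$$

The *load* of $w$ at time $t$ is $h_t(w)=\sum_{i\le t}D(w,z_i)$. Call $w$ a *hub* if $h_T(w)>h_*$. Call $z_t$ *early for $w$* if $h_t(w)\le h_*$. This is known at the moment $z_t$ is picked.

Let $D'$ be the $U\times S$ matrix equal to $D(w,u)$ when $u$ is early for $w$, and zero otherwise. Put

$$K=D'^\top D',\qquad g(u)=\sum_{\text{hubs }w}D(w,u)\quad(u\in S).$$

**Lemma 4.5.** *There are at most $N'$ hubs. Moreover, $\sum_{u\in S}g(u)\le N'h_*=\sqrt{N'\delta n}$ and $\|D'\mathbf 1\|_2^2\le\delta n$.*

*Proof.* Put $\nu_i=\min(\kappa\alpha^i,T)$ and $\chi_i=\theta^{i\gamma}\nu_i^{\gamma-1}$. Since $\alpha^{\gamma-1}=\lambda^{-2\gamma}$, we have $\chi_i\le C\kappa$ for $i\le\lceil\log_\alpha n\rceil$. Beyond that point, $\chi_i$ decreases geometrically. Hence

$$\sum_i\chi_i^{1/2}\le\kappa,\qquad\Big(\sum_i\chi_i^{1/\gamma}\Big)^\gamma\le\kappa^2.\tag{10}$$

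For fixed $i$, the numbers $|S\cap U_i(w)|$ are at most $\nu_i$ and sum to at most $T$. Therefore $\sum_w(\theta^i|S\cap U_i(w)|)^\gamma\le T\chi_i$. Minkowski's inequality and (10) give $\sum_wh_T(w)^\gamma\le\kappa^2T$.

The first two claims follow because $1\le(h_T(w)/h_*)^\gamma$ and $h_T(w)\le h_T(w)^\gamma h_*^{1-\gamma}$ at a hub. The third follows from $(D'\mathbf 1)(w)\le\min(h_T(w),h_*)$. $\square$

The next bound is a variant of Newman's Gaussian inequality for ferromagnets [18].

**Lemma 4.6.** *For $v_1,\dots,v_{2k}\in S$, with repetitions allowed,*

$$\mu(\sigma_{v_1}\cdots\sigma_{v_{2k}})^2\le\lambda_*^{-4k}\sum\ \prod_{\text{pairs }\{i,j\}}K(v_i,v_j)\prod_{\text{singletons }\{i\}}g(v_i).$$

*The sum is over all partitions of $\{1,\dots,2k\}$ into pairs and singletons.*

*Proof.* Call a node *odd* if its subtree contains an odd number of the $v_i$. Call a tuple *active* if it contains an odd node. For a nonempty set $I$ of entries of one tuple, the expected product of their spins, given the parent's spin $x$, is $\lambda_d'x^{|I|}$. Integrate from the leaves upwards. The expectation is zero if some root is odd. Otherwise it is the product of $\lambda'_d$ over the active tuples.

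Assume that no root is odd. Every odd node other than the $v_i$ is the parent of an active tuple. So the number of odd nodes exceeds the number of active tuples by at most $2k$. Join each odd node to its parent by an edge of weight $\lambda_d'^2$. The left side is then at most $\lambda_*^{-4k}$ times the product of these weights.

These edges form a forest. Its vertices of odd degree are exactly the nodes that occur an odd number of times among the $v_i$. It therefore splits into edge-disjoint paths, possibly of length zero, which join the $v_i$ in pairs. A path from $u$ to $v$ with highest node $w$ has weight at most $D(w,u)D(w,v)$. This is at most $g(u)g(v)$ if $w$ is a hub, and at most $K(u,v)$ otherwise. $\square$Put $\Lambda=\kappa^2\lambda_*^{-4}$. For each $t$ and $u\in F_{t-1}$, join $z_t$ to $u$ by a *virtual link* of weight $\Lambda/n$. If $J_t=u$, join them also by a *real link* of weight $\Lambda$. An oriented link $e$ has two *ends*, located at nodes $e^-$ and $e^+$.

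Let $\Pi$ be the matrix with rows indexed by $S$ and columns by the ends of real links. Each column has a single nonzero entry, equal to $1$, at the location of that end. For nonnegative vectors $x,x'$ on $S$, define

$$\langle x,x'\rangle_*=\sum_{j\ge1}\Lambda^j\sum_{e_1,\dots,e_j}x(e_1^-)K(e_1^+,e_2^-)\cdots K(e_{j-1}^+,e_j^-)x'(e_j^+).$$

The inner sum is over sequences of distinct real links, each given an orientation. Unmarked norms below are Euclidean or operator norms.

**Lemma 4.7.** *With probability $1-o(1)$ in the planted game,*

$$\|D'\Pi\|\le C\sqrt\kappa,\qquad\|\Pi^\top g\|\le C\sqrt{\kappa N'},$$

*and $\langle x,x'\rangle_*\le\kappa^{5j_0}\|\Pi^\top x\|\,\|\Pi^\top x'\|$ for all nonnegative $x,x'$.*

*Proof. Step 1: counting ends.* Fix $w$ and $i$. Let $X$ be either $S\cap U_i(w)$ or the set of its members that are early for $w$. In both cases, membership of $z_t$ in $X$ is known before $J_t$ is drawn.

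Let $I_t$ indicate that a real link meeting $X$ is created at time $t$. By (8), the conditional means $\pi_t$ of the $I_t$ sum to at most $2T|X|/n$. The process $\exp(\sum I_t-(e-1)\sum\pi_t)$ is a supermartingale. So, except with probability $e^{-\kappa}$,

$$\#\{\text{ends of real links located in }X\}\le8(\kappa+T|X|/n).\tag{11}$$

By regularity and a union bound, (11) holds for all these sets with probability $1-o(1)$.

*Step 2: norms.* Write $D'=\sum_iD'_i$, splitting by level. The early part of $S\cap U_i(w)$ has size at most $\min(\nu_i,h_*\theta^{-i})$, and

$$\frac Tn\min(\nu_i,h_*\theta^{-i})\le\frac Tn\nu_i^{\gamma-1}(h_*\theta^{-i})^{2-\gamma}=\frac{\delta\chi_i}{\kappa^2\theta^{2i}}.\tag{12}$$

The rows of $D_i'\Pi$ have disjoint supports, so its operator norm is the largest norm of a row. By (11) and (12),

$$\|D'_i\Pi\|\le3\big(\theta^i\sqrt\kappa+\sqrt{\delta\chi_i}/\kappa\big).\tag{13}$$

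Summing over $i$ and using (10) gives the first bound.

By Lemma 4.5, $\sum_{\text{hubs }w}|S\cap U_i(w)|\le N'\min(\nu_i,h_*\theta^{-i})$. Sum (11) over the hubs and use (12). The level-$i$ part of $\Pi^\top g$ then has norm at most $\sqrt{N'}$ times the right side of (13). This gives the second bound.

*Step 3: nearby links.* Put $i_1=\lceil\sqrt{\log n}\rceil$. Call two nodes *near* if both lie in $\bigcup_{i<i_1}U_i(w)$ for some $w$. Each node is near at most $b=i_1^2\kappa\alpha^{i_1}=n^{o(1)}$ nodes. We claim that, with probability $1-o(1)$, there are no distinct real links $e_1,\dots,e_{j_0}$ that can be oriented so that each $e_i^+$ is near $e_{i+1}^-$.

Encode such a sequence as follows. Record the times at which $e_1^-$ and $e_{j_0}^+$ were picked. For each pair $e_i^+,e_{i+1}^-$, record which was picked first (either one, if they coincide), its time, and the position of the other in a fixed list of the nodes near it. There are at most $T^2(2Tb)^{j_0-1}$ codes.

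For a fixed code, every designated node is recognised at the moment it is picked. Thus the time at which each link must be created, and the outcome required then, are known before that outcome is drawn. These $j_0$ times must be distinct. By (8), the code is realised with probability at most $(2/n)^{j_0}$. The total probability is at most $n^{1-\varepsilon j_0/2+o(1)}=o(1)$, which proves the claim.

*Step 4: summation.* Split $K=K_1+K_2$, where $K_1=(\sum_{i<i_1}D_i')^\top(\sum_{i<i_1}D_i')$. Both parts are nonnegative, and $K_1$ is supported on near pairs. Since $\theta^{i_1}\le\sqrt\delta$, (10) and (13) give

$$\|\Pi^\top K_1\Pi\|\le C\kappa,\qquad\|\Pi^\top K_2\Pi\|\le C\kappa\sqrt\delta.$$

Expand the $j-1$ factors $K$ in the $j$-th term of $\langle x,x'\rangle_*$. By Step 3, every pattern with $j_0$ consecutive factors $K_1$ contributes zero. Every other pattern has at least $\lfloor(j-1)/j_0\rfloor$ factors $K_2$.

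For these remaining patterns, drop the requirement that the links be distinct. Each becomes a matrix product, in which the two matrices above alternate with the permutation matrix exchanging the two ends of each link. Since $2C\kappa\Lambda\le\kappa^4$, the $j$-th term is at most

$$\kappa^{4j}\,\kappa^{-6j_0\lfloor(j-1)/j_0\rfloor}\,\|\Pi^\top x\|\,\|\Pi^\top x'\|.$$

The coefficients sum to at most $2j_0\kappa^{4j_0}\le\kappa^{5j_0}$. $\square$

**Lemma 4.8.** *With probability $1-o(1)$ in the planted game, $\log\Sigma\le N\log^Cn+o(1)$.*

*Proof.* In (7), expand each $w_{t,u}$ into its two terms and apply Lemma 4.6. This bounds $\Sigma$ by a sum over sets of links, with their ends partitioned into pairs and singletons. The weight of such a configuration is the product of its link weights, a factor $K$ for each pair, and a factor $g$ for each singleton.

Following links and pairs alternately splits a configuration into components. Each component is a closed *circuit* or a *chain* with two singleton ends. The set of components determines the configuration. Hence $\Sigma\le e^W$, where $W$ is the total weight of all circuits and chains.

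Assume the event of Lemma 4.7. With Lemma 4.5, it gives $\|\Pi^\top K\mathbf 1\|\le C\sqrt{\kappa\delta n}$. Therefore

$$\Gamma:=\frac\Lambda n\big(\mathbf 1^\top K\mathbf 1+\langle K\mathbf 1,K\mathbf 1\rangle_*\big)\le C\kappa^{5j_0+3}\delta\le\kappa^{-2},$$

$$G:=g^\top\mathbf 1+\langle g,K\mathbf 1\rangle_*\le C\kappa^{5j_0+1}\sqrt{N'\delta n}.$$

Cut each component at its virtual links. This gives three bounds.

- Circuits containing a virtual link have total weight at most $\sum_{v\ge1}\Gamma^v=o(1)$.
- Chains containing a virtual link have total weight at most $\frac\Lambda nG^2\sum_{v\ge0}\Gamma^v\le N'$.
- Chains of real links have total weight at most $\langle g,g\rangle_*\le C\kappa^{5j_0+1}N'$.

It remains to treat circuits of real links. Let $G_t(u,v)$ be $K(u,v)+\langle K(u,\cdot),K(\cdot,v)\rangle_*$, computed with only the real links created before time $t$. For $u,v\in\{z_1,\dots,z_t\}$ it is $\mathcal F_{t-1}$-measurable, because a column of $D'$ is fixed when its node is picked.

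The circuits whose last link is created at time $t$ have total weight at most $\Lambda G_t(z_t,J_t)$, and there are none if $J_t=*$. By (8), the conditional means of these weights sum to at most $2\Gamma$. Stop just before this predictable sum exceeds $2\kappa^{-2}$. No stopping occurs on the event of Lemma 4.7. Markov's inequality for the stopped sum shows that circuits of real links have total weight at most $1/\kappa$, with probability $1-o(1)$.

Thus $W\le C\kappa^{5j_0+1}N'+o(1)$, and (9) finishes the proof. $\square$

*Proof of Theorem 2.2.* Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the planted and null games, now including the forest and the auxiliary randomness. Let $E'$ be the event that the forest is regular, the simulation does not abort, the test chooses the HSBM, and the bound of Lemma 4.8 holds.

By Section 4.1 and Lemma 4.8, $\mathbb P(E')\ge\mathbb P_n(E)-o(1)$. The null simulation is exact until it aborts, so $\tilde{\mathbb P}(E')\le\tilde{\mathbb P}_n(E)$, with no error term. By Cauchy–Schwarz and (7),

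$$\mathbb P(E')^2=\big(\tilde{\mathbb E}[L\mathbf 1_{E'}]\big)^2\le\tilde{\mathbb P}(E')\,\tilde{\mathbb E}[Q\Sigma\mathbf 1_{E'}]\le(1+o(1))\exp(N\log^Cn)\,\tilde{\mathbb P}_n(E).$$

The theorem is trivial if $\exp(N\log^Cn)\,\tilde{\mathbb P}_n(E)\ge1$. Otherwise it follows from this inequality. $\square$

## 5 Discussion on the remaining gaps

The two bounds in Theorem 1.1 differ by a power of $\log n$ in the exponent. We have not determined the correct power. It need not be zero, since a test can look for roots with unusually large neighbourhoods.

Our converse requires $m\le n^{1-\varepsilon}$, mainly because of Step 3 of Lemma 4.7. For $2<\rho<4$, it therefore leaves open whether a positive fraction of the vertices must be read.

Zhang et al. [24] also estimate $a$ and $b$ consistently from the whole hypergraph. Theorem 1.1 suggests that $N$ is the effective sample size for that problem too. We prove neither direction of the following statement.

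**Conjecture 5.1.** *In the uniform model with $\beta^4>\alpha^3$, let $m=\lfloor n^x\rfloor$ with $1-1/s<x<1$. The local minimax error in estimating $(a,b)$ from $m$ queries is $N^{-1/2+o(1)}$.*

## 6 Conclusion

Asymptotic orthogonality says that a sparse HSBM can be told apart from its Erdős–Rényi counterpart once all of it is seen. We have replaced this statement by a rate, for uniform and non-uniform models with two blocks. Throughout the Kesten–Stigum region, the whole hypergraph gives exponentially small error. Under the stronger condition $\sum_d\alpha_d\lambda_d^4>1$, a polynomial-time test with $m$ queries has error at most $C\exp(-cn(m/n)^s)$. For polynomially sublinear budgets, no adaptive test improves this exponent by more than logarithmic factors, and the stronger condition cannot be dropped.
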